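# Borrowing Information across Strata in Randomized Experiments: The Limits of Combining Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent calibration framework borrows information across strata by fitting a learner in each stratum and balancing the predictions of all the fits in every stratum. We ask how much of the benefit of pooled training this can recover when the learners are arbitrary. Suppose that $K$ strata share a regression function drawn from $M$ orthonormal candidates. We show that the expected fraction of the available variance reduction captured by the fits is $O(Kg\log M)$, where $g$ is the best probability with which a single stratum can identify the function. In symmetric models this is sharp up to the logarithm. We then consider a Gaussian linear model with $p$ covariates, sparsity $s$, fixed signal-to-noise ratio and strata of size $m=n/K$. The worst-case fraction tends to zero if $p\ge n^{1+\epsilon}$ and $m=o(s\log p)$, although pooled training is efficient once $s\log p=o(n)$. Neither the exponent one nor the order $s\log p$ can be improved. For $s=1$ and $K=p^{o(1)}$, the critical stratum size is asymptotically the same as without borrowing. Finally, suppose in this model that each fit reports $b$ bits per unit, $p\ge(n^3b)^{1+\epsilon}$ and $m=o(s\log p)$. Then no estimator that sees the covariates only through these predictions, in-sample or cross-fitted, asymptotically improves on the worst-case mean squared error of the stratified difference in means.

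## 1 Introduction

Covariate adjustment improves a randomized experiment to the extent that the outcome can be predicted from baseline covariates. Under covariate-adaptive randomization (CAR), the analysis is organized by stratum (Bugni et al. 2018, 2019), and one stratum may be too small to train a useful predictor. If the outcome depends on the covariates in the same way in all strata, the other strata should be able to supply the missing information.

Ma, Wu and Zhang (2026), hereafter MWZ, proposed a simple way to use it. Their calibration estimator reweights each stratum so as to balance a vector $\boldsymbol\xi$ of information proxies. In their Section 3.1, an outcome model is fitted in every stratum and arm, and all $2K$ fits are placed in $\boldsymbol\xi$. Their Theorem 2 shows that additional proxies cannot increase the asymptotic variance, and their simulations show clear gains. Their theory takes the limits of the fits as given, so it does not say how large the gain can be. In particular, it leaves open whether suitable learners would let this construction match a single learner trained on the whole trial.

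Work on high-dimensional adjustment under CAR has supplied estimators for sparse models (Liu et al. 2023) and for $p=o(n)$ (Gu et al. 2025), while Cytrynbaum (2026) gave lower bounds for the design stage. The closest results to ours come from distributed estimation. Averaged local fits can be rate optimal in kernel ridge regression (Zhang et al. 2015), and Lee et al. (2017) obtained pooled rates in sparse regression by averaging debiased coefficients and thresholding them. The lower bounds of Zhang et al. (2013), Shamir (2014) and Braverman et al. (2016) limit the number of bits that a site sends about its own sample. They do not cover our problem, because a fitted function can encode its entire training sample and we let an oracle combine the fits. In our finite-precision result, moreover, every stratum sees all the covariates and the analyst sees all the outcomes.

Our proofs embed the $K$ training samples in a longer list of samples whose distribution does not depend on the unknown signal. This is the rejection-sampling coupling used in smoothed online learning (Haghtalab et al. 2021, Block and Polyanskiy 2023). For the general bound we apply it with the normalized maximum likelihood of Shtarkov (1987). The fits then belong to a dictionary chosen without knowledge of the signal. Such a dictionary is limited by the dimension bounds for fixed bases (Barron 1993, Kamath et al. 2020) and by the entropy argument for random access codes (Ambainis et al. 2002). Our Gaussian calculation is an instance of the converse of Arimoto (1973). These tools are known. The reduction, and the following results, appear to be new.

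- **A general bound for arbitrary learners.** When the common regression function is one of finitely many orthonormal candidates, $K$ stratum-wise fits are worth no more than $K$ independent guesses, up to a logarithmic factor. This holds for the best linear combination of the fits.
- **Sharp thresholds under sparsity.** In a sparse Gaussian model with $p\ge n^{1+\epsilon}$, borrowing does not change the order of the stratum size needed for a gain. With one active covariate and $K=p^{o(1)}$, it does not change the constant either.
- **A lower bound for all estimators.** In the same model, with predictions of finite precision and polynomially larger $p$, strata below the threshold produce predictions that are indistinguishable from those computed from pure noise. Neither a different discrepancy measure nor nonlinear stacking then helps.

Section 2 describes the setting, and Section 3 gives the general bound. Section 4 treats sparse regression, and Section 5 extends the lower bound to arbitrary estimators. The proofs are in the Appendix.

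*Notation.* We write $\|\cdot\|$ for the Euclidean norm of a vector and for the $L^2$ norm of a function under the covariate distribution. The total variation distance is $\mathrm{TV}$, the law of $Z$ is $\mathcal L(Z)$, and $I$ with a semicolon denotes mutual information. Logarithms are natural.

## 2 Cross-stratum borrowing by calibration

### 2.1 Preliminaries

Unit $i\le n$ has stratum $B_i\in\{1,\dots,K\}$, assignment $A_i\in\{0,1\}$, additional covariates $\boldsymbol X_i\in\mathbb R^p$ and observed outcome $Y_i=Y_i(A_i)$. Let $[k]=\{i:B_i=k\}$, and let $n_{a[k]}$ be the number of its units in arm $a$. All probabilities are conditional on the strata and the assignments, and every procedure may depend on them.

**Assumption 1.** The units are independent, and $(Y_i(1),Y_i(0),\boldsymbol X_i)$ has the population distribution of stratum $B_i$. Every stratum has $m=n/K$ units, with at least one in each arm. The law of $\boldsymbol X$ is common to the strata, and
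$$
\mathbb E[Y(a)\mid \boldsymbol X,B=k]=\mu_{a[k]}+h(\boldsymbol X),\qquad \mathbb E h(\boldsymbol X)=0,\quad 0<\|h\|<\infty .
$$

The first sentence holds under i.i.d. sampling for every CAR scheme allowed by MWZ. A common $h$ is the case most favorable to borrowing, and equal stratum sizes simplify the statements. The target is $\tau=K^{-1}\sum_k(\mu_{1[k]}-\mu_{0[k]})$. The stratified difference in means $\widehat\tau_{\rm sdim}$ estimates it by replacing each $\mu_{a[k]}$ with the corresponding sample mean.

### 2.2 Stratum-wise learners and their efficiency gain

Let $\mathcal D_k=\{(\boldsymbol X_i,Y_i):i\in[k]\}$, and let $\omega$ be a random seed independent of the data.

**Assumption 2** (Stratum-wise learners). The proxy vector is $\boldsymbol\xi=(\widehat{\boldsymbol h}_1,\dots,\widehat{\boldsymbol h}_K)$. Here $\widehat{\boldsymbol h}_k(\boldsymbol x)=H_k(\boldsymbol x;\mathcal D_k,\omega)\in\mathbb R^r$, and $H_k$ is measurable and square integrable in $\boldsymbol x$.

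The construction of MWZ has $r=2$. Assumption 2 permits different learners in different strata, training on a subsample, tuning within a stratum and unlimited computation. We call the learners *$b$-bit*, with $b\ge1$, if each fitted function $\widehat{\boldsymbol h}_k$ takes at most $2^b$ values.

Hold the fits fixed, and let $\Pi_{\boldsymbol\xi}$ be the $L^2$ projection onto the span of the centered components of $\boldsymbol\xi$. With $\boldsymbol X$ an independent covariate vector, define
$$
G=\frac{\|\Pi_{\boldsymbol\xi}h\|^2}{\|h\|^2},\qquad
G^*=\frac{\big\|\mathbb E[h(\boldsymbol X)\mid\boldsymbol\xi(\boldsymbol X)]\big\|^2}{\|h\|^2}.
$$
Then $0\le G\le G^*\le1$. Under Assumption 1, the variance formula in Theorems 1 and 3 of MWZ, evaluated at $\boldsymbol\xi$, is
$$
V_{\rm sdim}-G\,(V_{\rm sdim}-V_{\rm eff}),
$$
where $V_{\rm sdim}$ is the asymptotic variance of $\widehat\tau_{\rm sdim}$ and $V_{\rm eff}$ is the efficiency bound of Rafi (2023). Thus $G$ is the fraction of the available variance reduction that calibration on $\boldsymbol\xi$ delivers when its coefficients cost nothing to estimate. The quantity $G^*$ is the same fraction for the best nonlinear combination of the predictions. Sections 3 and 4 bound these population quantities, and Section 5 bounds the risk of actual estimators.

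## 3 A general bound on the efficiency gain

**Assumption 3.** The population is one of $P_1,\dots,P_M$, with $M\ge2$, all having the same covariate distribution. Under $P_j$ the function $h$ is a nonzero multiple of $h_j$, where $h_1,\dots,h_M$ are orthonormal.

Let $f_{jk}$ be the density of $\mathcal D_k$ under $P_j$ with respect to a common dominating measure, and put
$$
g_k=\frac1M\int\max_{j}f_{jk}.
$$
This is the largest probability with which stratum $k$ alone can guess a uniformly drawn index $j$. In particular, $g_k\ge1/M$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(i) All stratum-wise learners satisfy*
$$
\frac1M\sum_{j=1}^M\mathbb E_jG\le r\,(2+\log M)\sum_{k=1}^Kg_k .
$$

*(ii) If the learners are $b$-bit and the $h_j(\boldsymbol X)$ are independent standard normal variables, then the same bound holds for $G^*$ with $2b$ in place of $r$.*

*(iii) Suppose that each stratum has an optimal guess whose success probability is the same under every $P_j$. Then there are learners with $r=1$ such that, for every $j$,*
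$$
\mathbb E_jG\ge(1-e^{-1})\min\Big\{1,\sum_{k=1}^Kg_k\Big\}.
$$

The symmetry required in (iii) holds, for example, when the candidates are exchangeable. The learners in (iii) simply report their best guesses, and calibration profits when one guess is right. Part (i) shows that no design of the learners does much better. Pooled training is different, because it multiplies the likelihoods of the strata and so accumulates their weak evidence.

As an example, let $\boldsymbol X$ be uniform on $\{-1,1\}^p$. Let the $h_j$ be the $M=2^p-1$ nonconstant products of coordinates, and let $Y(1)=Y(0)=h_j(\boldsymbol X)$. Given its covariates, a stratum has at most $2^m$ outcome vectors, so $g_k\le2^m/M$. If $p=2m$ and $3\le K\le2^{m/2}$, the average gain is therefore $O(rm2^{-m/2})$. On the other hand, a wrong product fits all $n$ outcomes with probability $2^{-n}$. The pooled sample thus identifies $h$ with probability at least $1-2^{-m}$. The failure does not require $p>n$ or a growing number of strata.

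## 4 Asymptotic properties under sparsity

**Assumption 4** (Sparse Gaussian model). We have
$$
Y_i=\mu_{A_i[B_i]}+\boldsymbol\beta^\top\boldsymbol X_i+\varepsilon_i,
$$
where $\boldsymbol X_i\sim N(0,\mathbf I_p)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent. The means $\boldsymbol\mu=(\mu_{a[k]})$ are unrestricted. The vector $\boldsymbol\beta$ lies in the set $\mathcal B_s$ of vectors with norm $\rho$ and at most $s$ nonzero entries. The constants $\rho,\sigma>0$ are fixed and known, and $p\ge2$.

Write $\gamma=\rho^2/\sigma^2$, so that efficient adjustment reduces the variance of the outcome by the factor $1+\gamma$. For $1\le q\le\min(s,p-1)$, let $\mathcal U_q\subset\mathcal B_s$ consist of the vectors with $q$ entries equal to $\rho/\sqrt q$ and the others zero. Define
$$
\bar g_q=\inf_{\alpha>1}\left\{\frac{(1+\alpha\gamma/q)^{m/2}}{p-q+1}\right\}^{1-1/\alpha}.
$$

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold. For every $\boldsymbol\mu$, with $\boldsymbol\beta$ uniform on $\mathcal U_q$,*
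$$
\mathbb EG\le r\,(2+\log p)\,qK\bar g_q .
$$
*If the learners are $b$-bit, then also $\mathbb EG^*\le 2b\,(2+\log p)\,qK\bar g_q$.*

To assess the sharpness of Theorem 2, we record what elementary procedures achieve. Let
$$
m^*=\frac{2\log p}{\log(1+\gamma)},
$$
which is Shannon's threshold for decoding one of $p$ Gaussian codewords.

**Proposition 1.** *Suppose that Assumptions 1 and 4 hold and $m\ge4$. The following statements hold uniformly in $\boldsymbol\mu$ and $\boldsymbol\beta\in\mathcal B_s$, with $C$ depending only on $\rho$ and $\sigma$.*

*(i) There are stratum-wise learners with $r=1$ and $\mathbb EG\ge1-Cp/n$.*

*(ii) One fit trained on a single stratum attains $\mathbb EG\ge1-C(s\log p/m+1/p)$. One fit trained on the pooled sample attains $\mathbb EG\ge1-C(s\log p/n+1/p)$.*

*(iii) Let $s=1$ and $p\to\infty$, and fix $\kappa>0$. One fit trained on a single stratum attains $\mathbb EG\to1$ if $m\ge(1+\kappa)m^*$. One pooled fit does so if $K(m-2)\ge(1+\kappa)m^*$.*

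Let $\mathcal G=\sup\inf_{\boldsymbol\mu,\,\boldsymbol\beta\in\mathcal B_s}\mathbb EG$, where the supremum is over all learners satisfying Assumption 2. Define $\mathcal G^*$ in the same way from $G^*$ and $b$-bit learners.

**Corollary 1.** *Suppose that Assumptions 1 and 4 hold and $p\to\infty$. Fix $\zeta\in(0,1)$ and $c>0$, and suppose that*
$$
m\le c\,s\log p,\qquad c<2(1-\sqrt\zeta)^2/\gamma. \tag{4.1}
$$
*Then $\mathcal G\to0$ if $rn\le p^\zeta$, and $\mathcal G^*\to0$ if $bn\le p^\zeta$.*

For fixed $r$, Corollary 1 gives $\mathcal G\to0$ whenever $p\ge n^{1+\epsilon}$ and $m=o(s\log p)$. Both conditions are sharp in the following sense. If $p=o(n)$, then $\mathcal G\to1$ by Proposition 1(i), so borrowing can succeed even when no stratum could succeed alone. If $s\log p=o(m)$, then $\mathcal G\to1$ by Proposition 1(ii), but each stratum then succeeds without borrowing. Hence, for strata below the threshold, sparsity is of essentially no use to the construction. It needs $n\ge p^{1-o(1)}$ units, whereas pooled training needs only $n\gg s\log p$.

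We do not claim that the constant in (4.1) is optimal. With one active covariate we can determine the constant exactly.

**Corollary 2.** *Suppose that Assumptions 1 and 4 hold with $s=1$. Let $p\to\infty$ and $Kr=p^{o(1)}$, and fix $\kappa\in(0,1)$. Then $\mathcal G\to0$ if $m\le(1-\kappa)m^*$, and $\mathcal G\to1$ if $m\ge(1+\kappa)m^*$.*

The threshold does not involve $K$. For any fixed $K$, the construction therefore needs asymptotically $K$ times the sample size that suffices for pooled training.

These results are consistent with the no-harm theorem of MWZ, and they do not apply to proxies trained on pooled data, which their framework also admits. Indeed, the fitted coefficient vectors in Proposition 1(i), once averaged and thresholded, give the pooled fit in Proposition 1(ii). The information is present in the fitted functions and is lost when only their values are combined. This suggests including a pooled fit among the proxies.

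## 5 Extension to arbitrary estimators

The quantities $G$ and $G^*$ refer to a new unit, whereas an actual estimator may reuse its training data. We now remove this distinction. Let $\mathbf X$ be the $n\times p$ covariate matrix, let $\boldsymbol Y$ be the outcome vector, and let $\boldsymbol Y_{[k]}$ be its restriction to stratum $k$.

**Assumption 5** (Finite-precision reports). Stratum $k$ reports $Z_k=F_k(\mathbf X,\boldsymbol Y_{[k]},\omega)$, where $F_k$ is measurable and takes at most $2^\Lambda$ values, with $\Lambda\ge1$. The estimator is a measurable function of $(\boldsymbol Y,\boldsymbol Z,\omega)$, where $\boldsymbol Z=(Z_1,\dots,Z_K)$.

If the fits from each stratum are evaluated at all $n$ units and stored with $b$ bits per unit, then $\Lambda=nb$. Assumption 5 then covers the calibration estimator with any discrepancy measure, with or without cross-fitting, and any method of stacking the predictions. Some restriction on precision is necessary for so large a class, because one real number can encode a whole covariate vector.

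Let $\boldsymbol Z^\circ$ be the reports obtained when $\mathbf X$ is replaced by an independent standard Gaussian matrix and the outcomes are left unchanged. Under Assumption 4, the mean squared error of $\widehat\tau_{\rm sdim}$ is
$$
v_n=\frac{\rho^2+\sigma^2}{K^2}\sum_{k=1}^K\Big(\frac1{n_{1[k]}}+\frac1{n_{0[k]}}\Big).
$$

**Theorem 3.** *Suppose that Assumptions 1, 4 and 5 hold. For $1\le q\le\min(s,p-1)$, let*
$$
\eta=\min\Big\{1,\ 7q\sqrt{(1+\log p)K\Lambda\bar g_q}\Big\}.
$$
*For every $\boldsymbol\mu$, with $\boldsymbol\beta$ uniform on $\mathcal U_q$,*
$$
\mathrm{TV}\big\{\mathcal L(\boldsymbol\beta,\omega,\boldsymbol Y,\boldsymbol Z),\ \mathcal L(\boldsymbol\beta,\omega,\boldsymbol Y,\boldsymbol Z^\circ)\big\}\le\eta. \tag{5.1}
$$
*Moreover, every estimator satisfies*
$$
\sup_{\boldsymbol\mu,\ \boldsymbol\beta\in\mathcal B_s}\mathbb E(\widehat\tau-\tau)^2\ge\{1-2\eta\log(e/\eta)\}\,v_n. \tag{5.2}
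$$

When $\eta$ is small, even an analyst who knows $\boldsymbol\beta$ cannot tell whether the learners were given the true covariates or noise.

**Corollary 3.** *Suppose that Assumptions 1 and 4 hold and $p\to\infty$.*

*(i) Let Assumption 5 hold with $\Lambda=nb$. Suppose either that (4.1) holds and $n^3b\le p^\zeta$, or that $s=1$, $Kb=p^{o(1)}$ and $m\le(1-\kappa)m^*$ for a fixed $\kappa\in(0,1)$. Then $\eta\to0$ for a suitable $q$. The minimax mean squared error over all learners and estimators is $\{1+o(1)\}v_n$.*

*(ii) Suppose that $K\ge2$, $m\ge4$, $s\log p=o(n)$ and $b\to\infty$. Then an estimator that sees the covariates only through one $b$-bit pooled prediction per unit has mean squared error $\{1+o(1)\}v_n/(1+\gamma)$, uniformly in $\boldsymbol\mu$ and $\boldsymbol\beta\in\mathcal B_s$.*

For example, take $K\asymp n^{1/5}$, $s\asymp n^{9/10}$, $p=n^4$ and $b\asymp\log n$. The $d=2K$ proxies then satisfy the growth condition $Kd=o(\sqrt n)$ of MWZ, and both parts of Corollary 3 apply. The worst-case risk of every method based on stratum-wise predictions asymptotically exceeds that of pooled adjustment by at least the factor $1+\gamma$, which may be any prescribed constant. Unlike the exponent in Corollary 1, the exponent three in Corollary 3 is not claimed to be sharp.

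## Appendix A Some useful lemmas

**Lemma 1** (Approximate rejection sampling). *Let a probability measure $P$ have density $L$ with respect to a probability measure $Q$. Let $R\ge1$ and $\delta=\int(L-R)_+\,dQ$. Draw $y_1,\dots,y_T$ from $Q$ and $u_1,\dots,u_T$ uniformly from $(0,1)$, all independently. Let $t^*$ be the first $t$ with $Ru_t\le L(y_t)$, and let $t^*=1$ if there is none. Then*
$$
\mathrm{TV}\{\mathcal L(y_{t^*}),P\}\le2\delta+e^{-T/R}.
$$

*Proof.* Each trial is accepted with probability $(1-\delta)/R$. Given that some trial is accepted, $y_{t^*}$ has density $\min(L,R)/(1-\delta)$. This density and $L$ both dominate $\min(L,R)$, whose integral is $1-\delta$. The two laws are therefore within $\delta$ in total variation. The probability of no acceptance is at most $e^{-(1-\delta)T/R}$, which is at most $e^{-T/R}+\delta$ by convexity. ∎

**Lemma 2.** *Let $\theta>0$, $\alpha>1$ and $Q=N(0,(1+\alpha\theta^2)\mathbf I_m)$. Let $L(\boldsymbol y,\boldsymbol w)$ be the density of $N(\theta\boldsymbol w,\mathbf I_m)$ with respect to $Q$, and put*
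$$
R=\big\{M(1+\alpha\theta^2)^{m(\alpha-1)/2}\big\}^{1/\alpha}.
$$
*If $\boldsymbol y\sim Q$ and $\boldsymbol W_1,\dots,\boldsymbol W_M\sim N(0,\mathbf I_m)$ are independent, then*
$$
\mathbb E\max_jL(\boldsymbol y,\boldsymbol W_j)\le R,\qquad \mathbb E\{L(\boldsymbol y,\boldsymbol W_1)-R\}_+\le R/M .
$$

*Proof.* Put $v=1+\alpha\theta^2$, and let $\varphi$ be the standard normal density. For a standard normal scalar $W$,
$$
\mathbb E\,\varphi(y-\theta W)^\alpha=(2\pi)^{-\alpha/2}v^{-1/2}e^{-\alpha y^2/(2v)}.
$$
Dividing by the $\alpha$th power of the $N(0,v)$ density gives $v^{(\alpha-1)/2}$ for every $y$. Multiplying over the coordinates, we obtain $\mathbb EL^\alpha=v^{m(\alpha-1)/2}=R^\alpha/M$. The first claim follows from $\max_jL_j\le(\sum_jL_j^\alpha)^{1/\alpha}$ and Jensen's inequality. The second follows from $(L-R)_+\le L^\alpha/R^{\alpha-1}$. ∎

With $M=p-q+1$ and $\theta^2=\gamma/q$, the infimum of $R/M$ over $\alpha>1$ is $\bar g_q$.

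**Lemma 3.** *If $\boldsymbol W\sim N(0,\mathbf I_M)$ and $Z$ takes at most $N$ values, then $\mathbb E\|\mathbb E[\boldsymbol W\mid Z]\|^2\le2\log N$.*

*Proof.* Let $\boldsymbol u=\mathbb E[\boldsymbol W\mid Z=z]$. Jensen's inequality gives
$$
e^{\|\boldsymbol u\|^2}\le\mathbb E[e^{\boldsymbol u^\top\boldsymbol W}\mid Z=z]\le e^{\|\boldsymbol u\|^2/2}/P(Z=z).
$$
Thus $\|\boldsymbol u\|^2\le-2\log P(Z=z)$. Averaging over $z$ bounds the left side of the lemma by twice the entropy of $Z$, which is at most $2\log N$. ∎

## Appendix B Proofs for the main theorems

### B.1 Proof of Theorem 1

We condition on $\omega$ in the proofs of (i) and (ii).

**A list that does not depend on the truth.** Put $R_k=Mg_k\ge1$, and let $Q_k$ have density $\max_jf_{jk}/R_k$. Under every $P_j$, the law of $\mathcal D_k$ has density at most $R_k$ with respect to $Q_k$. Let $T_k=\lceil R_k\log M\rceil$, and draw independent samples $\mathcal D_{kt}\sim Q_k$ for $t\le T_k$ and $k\le K$. Apply the $k$th learner to each $\mathcal D_{kt}$, and collect all the resulting functions in a vector $\boldsymbol\chi$. The distribution of $\boldsymbol\chi$ does not involve $j$.

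Fix $j$. Applied in stratum $k$ with $\delta=0$, Lemma 1 selects one of the $\mathcal D_{kt}$ whose law is within $1/M$ of the law of $\mathcal D_k$ under $P_j$. The selections are independent across strata. Their joint law is therefore within $K/M$ of that of $(\mathcal D_1,\dots,\mathcal D_K)$.

**Proof of (i).** The fits trained on the selected samples are components of $\boldsymbol\chi$, and $G\in[0,1]$. Hence
$$
\mathbb E_jG\le\mathbb E\|\Pi_{\boldsymbol\chi}h_j\|^2+K/M .
$$
Apply Bessel's inequality to each element of an orthonormal basis of the range of $\Pi_{\boldsymbol\chi}$. This gives
$$
\sum_j\|\Pi_{\boldsymbol\chi}h_j\|^2\le\operatorname{rank}\Pi_{\boldsymbol\chi}\le r\sum_kT_k .
$$
Averaging over $j$ and using $1/M\le g_k$, we obtain
$$
\frac1M\sum_j\mathbb E_jG\le\sum_k\Big(rg_k\log M+\frac{r+1}M\Big)\le r(2+\log M)\sum_kg_k .
$$

**Proof of (ii).** Given the list and the selections, the selected predictions are functions of $\boldsymbol\chi(\boldsymbol X)$. Hence
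$$
\mathbb E_jG^*\le\mathbb E\big\|\mathbb E[h_j(\boldsymbol X)\mid\boldsymbol\chi(\boldsymbol X)]\big\|^2+K/M,
$$
where the inner expectation holds the list fixed. The vector $\boldsymbol\chi(\boldsymbol X)$ takes at most $2^{b\sum_kT_k}$ values. By Lemma 3, the squared norms sum over $j$ to at most $2b\sum_kT_k$. The calculation in (i) now applies with $2b$ in place of $r$.

**Proof of (iii).** Let stratum $k$ report $h_{\widehat J_k}$, where $\widehat J_k$ is its optimal guess, with independent randomization across strata if needed. Then $G=1$ whenever some guess is correct. This event has probability
$$
1-\prod_k(1-g_k)\ge1-e^{-\sum_kg_k}\ge(1-e^{-1})\min\Big\{1,\sum_kg_k\Big\}.\qquad∎
$$

### B.2 Proof of Theorem 2

Rescale the outcomes so that $\sigma=1$, and put $\theta=\sqrt{\gamma/q}$ and $M=p-q+1$. Let $J_1,\dots,J_q$ be a uniformly drawn sequence of distinct coordinates, so that $h(\boldsymbol x)=\theta\sum_ux_{J_u}$. By the Cauchy–Schwarz inequality,
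$$
G=\frac1q\Big\|\sum_{u=1}^q\Pi_{\boldsymbol\xi}x_{J_u}\Big\|^2\le\sum_{u=1}^q\|\Pi_{\boldsymbol\xi}x_{J_u}\|^2. \tag{B.1}
$$

Fix $u$ and condition on $(J_v)_{v\ne u}$. Then $J_u$ is uniform on the remaining $M$ coordinates. Subtracting $\mu_{A_i[B_i]}+\theta\sum_{v\ne u}X_{iJ_v}$ from each outcome is an invertible transformation within each stratum, and it does not depend on $J_u$. We may therefore absorb it into the learners.

The transformed outcomes are $\theta X_{iJ_u}+\varepsilon_i$. They satisfy Assumption 3 with $h_j(\boldsymbol x)=x_j$, and the $u$th term of (B.1) is the gain in this model. In the notation of Lemma 2,
$$
Mg_k=\mathbb E\max_jL(\boldsymbol y,\boldsymbol W_j)\le R
$$
for every $\alpha>1$, so $g_k\le\bar g_q$. Theorem 1(i) bounds the expectation of the $u$th term by $r(2+\log p)K\bar g_q$. Summing over $u$ proves the first claim.

Inequality (B.1) also holds for $G^*$, with conditional expectation given $\boldsymbol\xi(\boldsymbol X)$ in place of $\Pi_{\boldsymbol\xi}$. The second claim follows in the same way from Theorem 1(ii). ∎

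### B.3 Proof of Theorem 3

We keep the notation of Section B.2.

**Replacing one column at a time.** Let $\mathbf X'$ be an independent copy of $\mathbf X$. Let $\mathbf X^u$ be $\mathbf X$ with columns $J_1,\dots,J_u$ replaced by those of $\mathbf X'$, and let $\boldsymbol Z^u$ be the reports computed from $\mathbf X^u$ and the original outcomes. Then $\boldsymbol Z^0=\boldsymbol Z$. The matrix $\mathbf X^q$ is standard Gaussian and independent of $(\boldsymbol\beta,\omega,\boldsymbol Y)$, so we may take $\boldsymbol Z^\circ=\boldsymbol Z^q$. By the triangle inequality, it suffices to compare $\boldsymbol Z^{u-1}$ with $\boldsymbol Z^u$, jointly with $(J_1,\dots,J_q,\omega,\boldsymbol Y)$.

Condition on $\omega$, on $(J_v)_{v\ne u}$, and on the columns of $\mathbf X$ and $\mathbf X'$ with those indices. Write $J=J_u$. Let $\mathbf W=(\boldsymbol W_1,\dots,\boldsymbol W_M)$ be the remaining columns of $\mathbf X$, and let $\mathbf W^J$ be $\mathbf W$ with column $J$ replaced by its independent copy. After subtracting a vector fixed by the conditioning, the outcomes are $\widetilde{\boldsymbol Y}=\theta\boldsymbol W_J+\boldsymbol\varepsilon$. There are maps $\phi_k$, not depending on $J$ and each taking at most $2^\Lambda$ values, such that the two objects to be compared are
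$$
\big(J,\widetilde{\boldsymbol Y},\{\phi_k(\mathbf W,\widetilde{\boldsymbol Y}_{[k]})\}_k\big)
\quad\text{and}\quad
\big(J,\widetilde{\boldsymbol Y},\{\phi_k(\mathbf W^J,\widetilde{\boldsymbol Y}_{[k]})\}_k\big). \tag{B.2}
$$

**Simulating the outcomes.** Fix $\alpha>1$, and take $Q$, $L$ and $R$ from Lemma 2. Put $g=R/M\ge1/M$ and $T=\lceil R\log M\rceil$. Let $\mathcal Y$ consist of independent draws $\boldsymbol y_{kt}\sim Q$ and uniform variables $u_{kt}$, for $k\le K$ and $t\le T$, independent of everything else.

In stratum $k$, apply Lemma 1 to the density $L(\cdot,\boldsymbol W_{J,[k]})$, where $\boldsymbol W_{J,[k]}$ is the restriction of column $J$ to that stratum. Call the selected index $t_k$. The indices are functions of $(\mathcal Y,\boldsymbol W_J)$ only.

Given $(J,\mathbf W,\mathbf W^J)$, the vectors $\widetilde{\boldsymbol Y}_{[k]}$ are independent across strata, and so are the vectors $\boldsymbol y_{kt_k}$. By Lemmas 1 and 2, the expected total variation distance between their conditional joint laws is at most $K(2g+1/M)\le3Kg$. Replacing $\widetilde{\boldsymbol Y}_{[k]}$ by $\boldsymbol y_{kt_k}$ in both objects of (B.2) therefore costs at most $6Kg$.

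**Bounding the information about one column.** Define the table
$$
\mathcal Z(\mathbf W)=\{\phi_k(\mathbf W,\boldsymbol y_{kt}):k\le K,\ t\le T\}.
$$
It does not involve $J$ and takes at most $2^{KT\Lambda}$ values. After the replacement, the objects in (B.2) are obtained by applying the same function to
$$
(J,\mathcal Y,\boldsymbol W_J,\mathcal Z(\mathbf W))
\quad\text{and}\quad
(J,\mathcal Y,\boldsymbol W_J,\mathcal Z(\mathbf W^J)).
$$
Given $J=j$ and $\mathcal Y$, the law of $(\boldsymbol W_j,\mathcal Z(\mathbf W^j))$ is the product of the marginals of $(\boldsymbol W_j,\mathcal Z(\mathbf W))$. The Kullback–Leibler divergence of the first tuple from the second is thus
$$
\frac1M\sum_{j=1}^MI\{\boldsymbol W_j;\mathcal Z(\mathbf W)\mid\mathcal Y\}
\le\frac1MI\{\mathbf W;\mathcal Z(\mathbf W)\mid\mathcal Y\}
\le\frac{KT\Lambda\log2}M .
$$
The first inequality uses the independence of the columns.

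Put $x=(1+\log p)K\Lambda g$. Since $T/M\le g(1+\log p)$, Pinsker's inequality bounds the total variation distance between the two tuples by $\sqrt x$. The distance between the objects in (B.2) is therefore at most $\sqrt x+6Kg\le\sqrt x+6x$. It is also at most one, so it is at most $7\sqrt x$ for every $x$. Averaging over the conditioning, summing over $u$ and minimizing over $\alpha$ proves (5.1).

**The risk bound.** Return to the original scale, and give the $\mu_{a[k]}$ independent $N(0,H)$ priors, independent of $\boldsymbol\beta$. Given $(\boldsymbol\mu,\boldsymbol\beta)$, the outcomes are independent with laws $N(\mu_{A_i[B_i]},\rho^2+\sigma^2)$. The reports $\boldsymbol Z^\circ$ are computed from $\boldsymbol Y$ and independent randomness. The posterior of $\tau$ given $(\omega,\boldsymbol Y,\boldsymbol Z^\circ)$ is therefore normal, with variance
$$
v_{n,H}=K^{-2}\sum_{k,a}\Big\{\frac{n_{a[k]}}{\rho^2+\sigma^2}+\frac1H\Big\}^{-1}\longrightarrow v_n\qquad(H\to\infty).
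$$

Among intervals of a given length, the one centered at the mean has the largest normal probability. Combining this fact with (5.1), which holds for each $\boldsymbol\mu$, shows that an estimator based on the true reports satisfies
$$
P\{(\widehat\tau-\tau)^2>t\,v_{n,H}\}\ge\{P(\chi_1^2>t)-\eta\}_+,\qquad t\ge0 .
$$
Since $P(\chi^2_1>t)\le e^{-t/2}$, integration over $t$ shows that the Bayes risk is at least
$$
v_{n,H}\Big\{1-\int_0^\infty\min(\eta,e^{-t/2})\,dt\Big\}=v_{n,H}\{1-2\eta\log(e/\eta)\}.
$$
The maximum risk is at least the Bayes risk. Letting $H\to\infty$ gives (5.2). ∎

### B.4 Proof of Proposition 1

Taking orthonormal contrasts within each arm turns a stratum into $m-2$ independent copies of $(\boldsymbol X,U)$, where $U=\boldsymbol\beta^\top\boldsymbol X+\varepsilon$. Given $N$ such copies, let $\widetilde{\boldsymbol\beta}=N^{-1}\sum_i\boldsymbol X_iU_i$. Note that $1-G\le\|\boldsymbol u-\boldsymbol\beta\|^2/\rho^2$ whenever $\boldsymbol u^\top\boldsymbol x$ lies in the span of the proxies.

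**Proof of (i).** Let each stratum report the linear function given by its own $\widetilde{\boldsymbol\beta}$. The average of these functions is given by the pooled $\widetilde{\boldsymbol\beta}$, for which $N=K(m-2)\ge n/2$. Since $\mathbb E X_j^2U^2=\rho^2+\sigma^2+2\beta_j^2$,
$$
\mathbb E\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|^2=\{p(\rho^2+\sigma^2)+\rho^2\}/N .
$$

**Proof of (ii).** The products $X_jU$ are uniformly sub-exponential. Suppose that $\log p\le N$, and let $\lambda=C_1\sqrt{\log p/N}$ with $C_1$ large enough. By Bernstein's inequality (Vershynin 2018, Theorem 2.8.1) and a union bound, $\max_j|\widetilde\beta_j-\beta_j|\le\lambda$ with probability at least $1-2/p$.

Set to zero the entries with $|\widetilde\beta_j|\le2\lambda$, project onto the ball of radius $\rho$, and call the result $\widehat{\boldsymbol\beta}$. Its squared error is at most $9s\lambda^2$ on the above event and at most $4\rho^2$ always. Hence
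$$
\mathbb E\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le C(s\log p/N+1/p). \tag{B.3}
$$
The bound $4\rho^2$ gives (B.3) also when $\log p>N$. Now take $N=m-2$ or $N=K(m-2)$.

**Proof of (iii).** Report the coordinate whose column has the largest squared cosine with $(U_1,\dots,U_N)$. For the active coordinate, this squared cosine converges in probability to $\gamma/(1+\gamma)$. For an inactive coordinate it has the $\mathrm{Beta}(1/2,(N-1)/2)$ law. This law is stochastically smaller than $\mathrm{Beta}(1,(N-1)/2)$, so the squared cosine exceeds $t$ with probability at most $(1-t)^{(N-1)/2}$.

If $N\ge(1+\kappa)m^*-2$, a fixed $t<\gamma/(1+\gamma)$ can be chosen with $p(1-t)^{(N-1)/2}\to0$. The active coordinate is then selected with probability tending to one, and in that case $G=1$. ∎

### B.5 Proofs of the corollaries

**Corollary 1.** Take $q=\min(s,m)$ and $\lambda=c\gamma/2$. Then $qK\le n\le p^\zeta$, so $\log(p-q+1)\sim\log p$. For large $p$ we also have $m\gamma/(2q)\le\lambda\log p$. Choose $\alpha=\lambda^{-1/2}>1$ in the definition of $\bar g_q$, and use $\log(1+x)\le x$. This gives
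$$
\bar g_q\le p^{-(1-\sqrt\lambda)^2+o(1)}. \tag{B.4}
$$
By (4.1), $(1-\sqrt\lambda)^2>\zeta$. Both bounds in Theorem 2 therefore tend to zero under the respective conditions.

**Corollary 2.** Suppose that $m\le(1-\kappa)m^*$. Choose $\alpha>1$ with $(1-\kappa)\log(1+\alpha\gamma)\le(1-\kappa/2)\log(1+\gamma)$. Then
$$
\bar g_1\le p^{-(1-1/\alpha)\kappa/2}, \tag{B.5}
$$
and Theorem 2 with $q=1$ gives $\mathcal G\to0$. The other claim follows from Proposition 1(iii).

**Corollary 3(i).** In the first case, take $q=\min(s,m)$. Then $q^2K\Lambda\le n^3b\le p^\zeta$, and (B.4) gives $\eta\to0$. In the second case, take $q=1$. Then $n\le Km^*=p^{o(1)}$, and (B.5) gives $\eta\to0$. The lower bound on the risk is (5.2), and $\widehat\tau_{\rm sdim}$ has risk $v_n$.

**Corollary 3(ii).** This is the usual cross-fitting argument (see Wager et al. 2016). Split the strata into two groups whose numbers of strata differ by at most one. Each group supplies at least $n/6$ contrasts. For unit $i$, use the estimator $\widehat{\boldsymbol\beta}$ of (B.3) trained on the other group, and report $\psi_b(\widehat{\boldsymbol\beta}^\top\boldsymbol X_i)$. Here $\psi_b$ is an odd rounding function with at most $2^b$ values, whose mesh tends to zero and whose range expands to cover $\mathbb R$ as $b\to\infty$.

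Write $\widehat\tau_{\rm sdim}=\sum_ic_iY_i$, and apply the same coefficients to the outcomes minus these predictions. The estimation error is
$$
\sum_ic_i\varepsilon_i+\sum_ic_i\Delta_i,\qquad \Delta_i=\boldsymbol\beta^\top\boldsymbol X_i-\psi_b(\widehat{\boldsymbol\beta}^\top\boldsymbol X_i).
$$
Within either group, conditional on the other, the $\Delta_i$ are independent, and they have mean zero by symmetry. By (B.3) and $\|\widehat{\boldsymbol\beta}\|\le\rho$, we have $\mathbb E\Delta_i^2\to0$ uniformly. The second sum thus has second moment $o(\sum_ic_i^2)$. The first has variance $\sigma^2\sum_ic_i^2=v_n/(1+\gamma)$, which proves the claim. ∎
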